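\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
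\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title[A short proof for DNN approximation of compositions]
{A short proof that deep neural networks approximate composite functions
without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riekert proved that deep neural networks (DNNs) with ReLU activation
approximate compositions of polynomially many parallelized maxima, products,
and low-dimensional $1$-Lipschitz functions without the curse of
dimensionality. We give a short proof of this theorem and of its companion for
a fixed number of factors with large Lipschitz constants. The proof uses one
explicit network for all three types of functions and requires no outside
results. It also improves the dependence on the accuracy $\varepsilon$ from
$\varepsilon^{-2c}$ to $\varepsilon^{-\max\{c,2\}}$, where $c$ bounds the number
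of variables of the Lipschitz functions, and it admits products of numbers in
$[-1,1]$ instead of $[-\frac18,\frac18]$.
\end{abstract}

\maketitle

\section{Introduction}

An approximation method is said to suffer from the curse of dimensionality if
its cost for a given accuracy is exponential in the number of variables
(cf.~Bellman~\cite{Bellman}). Deep neural networks (DNNs) cannot avoid this for
general Lipschitz functions, but they can for many functions which are composed
of simple pieces. Riekert~\cite[Theorems~1.1 and~1.2]{Riekert} established two
results of this kind. The pieces are maxima, products, and Lipschitz functions
of boundedly many variables, and in the first result the length of the
composition may grow polynomially with the dimension.

The purpose of this article is to prove both results from first principles by a
much shorter argument. With respect to the $\ell_1$-norm, the maximum of two
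numbers and the product of two numbers in $[-1,1]$ are $1$-Lipschitz. The
target function in the first result is therefore a sequence of steps of a
single type, each replacing a few coordinates by a $1$-Lipschitz function of
them. Such a function is close to a maximum of finitely many cones. This
maximum is $1$-Lipschitz on the whole space, so the errors of the steps just add
up, and a narrow DNN can compute it one cone at a time.

\subsection{Literature overview}

The proof in \cite{Riekert} develops a calculus for an approximation cost, with
rules for changing norms, clipping, composing, and parallelizing. It then
treats Lipschitz functions, products, products on small cubes, and maxima
separately. The underlying networks are imported from Beneventano et
al.~\cite{BCGJK}, Cheridito et al.~\cite{CJR}, and Jentzen \&
Riekert~\cite{JR}. We are not aware of another proof of the two theorems.

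For related results on compositional functions we refer to
\cite{Dahmen,KG,MP,SH}, to \cite[Section~8.2]{PZ}, and to the recent articles
\cite{HFRP,NL}. The common strategy there is to apply a separately established
approximation theorem to each constituent function, to assemble the resulting
networks, and to follow the error through the composition. Among these works
Dahmen~\cite[Section~2]{Dahmen}, who considers Lipschitz constituents and
Lipschitz-stable networks, is closest to our setting.

The individual devices in our proof are known. The maximum of cones is
McShane's extension formula \cite{McShane}. It was used for DNN approximation
in \cite{BJK,JR}, and \cite[Proposition~3.3]{Riekert} already exploits that it
preserves Lipschitz constants. Computing a running maximum in a narrow network
is an idea of Hanin~\cite{Hanin} and Hanin \& Sellke~\cite{HS}. Evaluating
parallel blocks one after another is the idea behind
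\cite[Proposition~5]{CJR}. Splitting maxima and products into binary ones is
standard (cf., e.g., \cite{BCGJK,CJR}), and our error recursion is folklore
(cf.~\cite[Remark~2.1]{Dahmen}).

Our contribution is to split the target function \emph{before} any network is
built and to treat binary maxima and products as ordinary Lipschitz functions.
After this reduction the special networks for products and maxima are not
needed, and neither are the cost calculus, clipping, or a parallelization
lemma. The price is that maxima are only approximated and that a product costs
$O(\varepsilon^{-2})$ parameters rather than $O(\ln(\varepsilon^{-1}))$. This
does not affect the theorems.

\subsection{Notation}

We use the setting of \cite{Riekert}. For $n\in\N_0$ let $[n]=\{1,\dots,n\}$,
and for $p\in[1,\infty]$ let $\norm{\cdot}_p$ be the $\ell_p$-norm, so that
$\norm{\cdot}_p\le\norm{\cdot}_1$. We call a function $f$ \emph{$L$-Lipschitz}
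if $\norm{f(x)-f(y)}_1\le L\norm{x-y}_1$ for all $x,y$ in its domain. A
\emph{hypercube} is a set $[a,b]^d$ with real numbers $a<b$.

The rectified linear unit (ReLU) $\fr(t)=\max\{t,0\}$ acts on vectors
coordinatewise. A DNN is a finite sequence $\Phi=(\cA_1,\dots,\cA_{H+1})$ of
affine maps $\cA_i\colon\R^{\ell_{i-1}}\to\R^{\ell_i}$, where $H\in\N_0$ and
$\ell_0,\dots,\ell_{H+1}\in\N$, and $\bfN$ is the set of all DNNs. The
realization and the number of parameters of $\Phi$ are
\[
  \cR(\Phi)=\cA_{H+1}\circ\fr\circ\cA_H\circ\dots\circ\fr\circ\cA_1
  \qquad\text{and}\qquad
  \cP(\Phi)=\sum_{i=1}^{H+1}\ell_i(\ell_{i-1}+1).
\]
In particular, vanishing weights are counted. We say that $\Phi$ has $H$
\emph{hidden layers} and \emph{width} $w=\max\{\ell_0,\dots,\ell_{H+1}\}$, and
we note that
\begin{equation}\label{eq:count}
  \cP(\Phi)\le(H+1)\,w\,(w+1).
\end{equation}

For $x\in\R^d$ put $m_d(x)=\max\{x_1,\dots,x_d\}$, $p_d(x)=x_1\cdots x_d$, and
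\[
  \fm_d(x)=\bigl(m_j(x_1,\dots,x_j)\bigr)_{j\in[d]},\qquad
  \fp_d(x)=\bigl(p_j(x_1,\dots,x_j)\bigr)_{j\in[d]}.
\]
Let $Q=[a,b]^d$. If $d_1,\dots,d_n\in\N$ have sum $d$, the
\emph{parallelization} of functions $f_j\colon[a,b]^{d_j}\to\R$, $j\in[n]$, is
\[
  f_1\square\cdots\square f_n\colon Q\to\R^n,\qquad
  (x_1,\dots,x_n)\mapsto(f_1(x_1),\dots,f_n(x_n)),
\]
where $x_j\in[a,b]^{d_j}$ is the $j$-th \emph{block} of the argument. In the
following three classes of parallelizations on $Q$, the numbers $n$ and
$d_1,\dots,d_n$ may vary.
\begin{itemize}
\item $\scrP_{c,p}(Q,L)$ consists of those with $d_j\le c$ and
  $\abs{f_j(u)-f_j(v)}\le L\norm{u-v}_p$ for all $j\in[n]$ and
  $u,v\in[a,b]^{d_j}$.
\item $\bfM(Q)$ consists of those in which each $f_j$ is the restriction of
  $m_{d_j}$.
\item $\bfP(Q)$ consists of those in which each $f_j$ is the restriction of
  $p_{d_j}$.
\end{itemize}

\subsection{Main results}

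In the first theorem the number $k$ of composed functions may be polynomially
large in the dimension parameter $d$.

\begin{theorem}\label{thm:1}
For every $c\in\N$ there exists $K\in\N$ with the following property. Let
$d\in\N$ and $k,\fd_1,\dots,\fd_{k+1}\in[cd^c]$, for every $i\in[k]$ let
$Q_i\subseteq[-cd^c,cd^c]^{\fd_i}$ be a hypercube and let
$g_i\colon Q_i\to\R^{\fd_{i+1}}$ satisfy
\[
  g_i\in\scrP_{c,1}(Q_i,1)\cup\bfM(Q_i)\cup\bfP(Q_i),
\]
assume $Q_i\subseteq[-1,1]^{\fd_i}$ whenever $g_i\in\bfP(Q_i)$, assume
$g_i(Q_i)\subseteq Q_{i+1}$ for all $i\in[k-1]$, and let
$F=g_k\circ\dots\circ g_1$. Then for every $\varepsilon\in(0,1]$ there exists
$\Phi\in\bfN$ with $\cR(\Phi)\in C(\R^{\fd_1},\R^{\fd_{k+1}})$,
\[
  \cP(\Phi)\le Kd^K\varepsilon^{-\max\{c,2\}},
  \qquad\text{and}\qquad
  \sup_{x\in Q_1}\norm{\cR(\Phi)(x)-F(x)}_1\le\varepsilon.
\]
\end{theorem}

Theorem~\ref{thm:1} contains \cite[Theorem~1.1]{Riekert}, which considers one
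such function $F$ for each $d\in\N$, restricts the products to
$[-\frac18,\frac18]^{\fd_i}$, and has the exponent $2c\ge\max\{c,2\}$. The
interval $[-1,1]$ cannot be replaced by $[-a,a]$ for any $a>1$; see
Remark~\ref{rem:sharp}.

\begin{example}
For $x\in[-1,1]^{d^2}$ let $y_0=0$ and
$y_j=\cos\bigl(y_{j-1}+\prod_{l=1}^d x_{(j-1)d+l}\bigr)$, $j\in[d]$. The function
$x\mapsto y_d$ is obtained by applying $p_d\square\cdots\square p_d$ and then
$d$ parallelizations of $1$-Lipschitz functions of at most two variables, all
with values in $[-1,1]$. By Theorem~\ref{thm:1} with $c=2$, accuracy
$\varepsilon$ requires at most $Kd^K\varepsilon^{-2}$ parameters.
\end{example}

In the second theorem $k$ is fixed. In exchange, it admits polynomially large
Lipschitz constants as well as the functions $\fm_d$ and $\fp_d$.

\begin{theorem}\label{thm:2}
For all $c,k\in\N$ there exists $K\in\N$ with the following property. Let
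$d\in\N$, $p\in[1,\infty]$, and $\fd_1,\dots,\fd_{k+1}\in[cd^c]$, for every
$i\in[k]$ let $Q_i\subseteq[-cd^c,cd^c]^{\fd_i}$ be a hypercube and let
$g_i\colon Q_i\to\R^{\fd_{i+1}}$ satisfy
\[
  g_i\in\scrP_{c,p}(Q_i,cd^c)\cup\{\fm_{\fd_i}|_{Q_i},\fp_{\fd_i}|_{Q_i}\}
  \cup\bfM(Q_i)\cup\bfP(Q_i),
\]
assume $Q_i\subseteq[-1,1]^{\fd_i}$ whenever
$g_i\in\bfP(Q_i)\cup\{\fp_{\fd_i}|_{Q_i}\}$, assume $g_i(Q_i)\subseteq Q_{i+1}$
for all $i\in[k-1]$, and let $F=g_k\circ\dots\circ g_1$. Then for every
$\varepsilon\in(0,1]$ there exists $\Phi\in\bfN$ with
$\cR(\Phi)\in C(\R^{\fd_1},\R^{\fd_{k+1}})$,
\[
  \cP(\Phi)\le Kd^K\varepsilon^{-\max\{c,2\}},
  \qquad\text{and}\qquad
  \sup_{x\in Q_1}\norm{\cR(\Phi)(x)-F(x)}_p\le\varepsilon.
\]
\end{theorem}

Theorem~\ref{thm:2} contains \cite[Theorem~1.2]{Riekert}, where the exponent is
again $2c$.

\begin{example}
The function $[-1,1]^d\ni x\mapsto\max_{j\in[d]}\sin(jx_1\cdots x_j)$ is
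obtained by applying $\fp_d$, then the parallelization of the functions
$t\mapsto\sin(jt)$, $j\in[d]$, and then $m_d$. It is covered by
Theorem~\ref{thm:2} with $c=1$ and $k=3$.
\end{example}

In Section~\ref{sec:gates} we approximate the steps described above, which we
call gates, and their compositions. In Section~\ref{sec:classes} we split the
functions $g_i$ into gates and deduce the two theorems.

\section{DNN approximation of compositions of gates}\label{sec:gates}

The goal of this section is Proposition~\ref{prop:chain}, from which both
theorems will follow. All networks are assembled from the one in
Lemma~\ref{lem:gate} and from linear maps.

\subsection{DNN approximations of gates}

A gate acts on at most $\kappa$ adjacent coordinates and leaves the others
alone. We use a single number $N$ to bound all quantities which will later be
polynomial in $d$.

\begin{definition}[Gates]\label{def:gate}
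Let $\kappa,N\in\N$. A \emph{$(\kappa,N)$-gate} is a function
\[
  h\colon\R^i\times C\times\R^j\to\R^{i+1+j},\qquad h(x,u,y)=(x,f(u),y),
\]
where $s\in[\kappa]$ and $i,j\in\N_0$ satisfy $i+s+j\le N$, the set
$C\subseteq[-N,N]^s$ is a hypercube, and $f\colon C\to\R$ is $1$-Lipschitz.
\end{definition}

\begin{lemma}\label{lem:gate}
Let $\kappa,N,M\in\N$ and let $h$ be a $(\kappa,N)$-gate. Then there is a DNN
of width at most $6N$ with at most $2M^\kappa$ hidden layers whose realization
$\tilde h$ is $1$-Lipschitz on the whole space and satisfies
$\norm{\tilde h(v)-h(v)}_1\le 2\kappa N/M$ for all $v$ in the domain of $h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
We use the notation of Definition~\ref{def:gate}. Divide $C$ into $M^s$
congruent cubes, let $Z$ be the set of their centers, let $\mu=\min_C f$, and
define
\begin{equation}\label{eq:cones}
  \tilde f(u)=\max\Bigl\{\mu,\ \max_{z\in Z}\bigl(f(z)-\norm{u-z}_1\bigr)\Bigr\},
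  \qquad u\in\R^s.
\end{equation}
As a maximum of $1$-Lipschitz functions, $\tilde f$ is $1$-Lipschitz. Since the
$\ell_1$-norm is additive over blocks, so is
$\tilde h(x,u,y)=(x,\tilde f(u),y)$.

Let $u\in C$. As $f$ is $1$-Lipschitz, no term in \eqref{eq:cones} exceeds
$f(u)$. The small cubes have side length at most $2N/M$, so some $z\in Z$
satisfies $\norm{u-z}_1\le\kappa N/M$. The error bound now follows from
\[
  f(u)\ge\tilde f(u)\ge f(z)-\norm{u-z}_1\ge f(u)-2\norm{u-z}_1
  \ge f(u)-2\kappa N/M.
\]

To compute $\tilde h$ at $v=(x,u,y)$, we keep a running maximum in one extra
coordinate $t$. Start with the affine map $v\mapsto(v,\mu)$, apply for each
$z\in Z$ in turn the update
\[
  (v,t)\mapsto\bigl(v,\max\{t,f(z)-\norm{u-z}_1\}\bigr)
  =\bigl(v,\ t+\fr(f(z)-\norm{u-z}_1-t)\bigr),
\]
and finish with the linear map $(x,u,y,t)\mapsto(x,t,y)$. One update takes two
hidden layers, whose neurons are, with both signs included,
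\begin{align*}
  \text{first layer:}\quad&\fr(\pm v),\quad\fr(\pm t),\quad\fr(\pm(u-z)),\\
  \text{second layer:}\quad&\fr(\pm v),\quad\fr(\pm t),\quad
    \fr(f(z)-\norm{u-z}_1-t).
\end{align*}
Indeed, the identities $\xi=\fr(\xi)-\fr(-\xi)$ and
$\abs{\xi}=\fr(\xi)+\fr(-\xi)$ show that $v$, $t$, and $\norm{u-z}_1$ are linear
functions of the first layer and that the updated pair is a linear function of
the second. In total there are $2M^s\le2M^\kappa$ hidden layers, each with at
most $2(N+1+s)\le6N$ neurons.
\end{proof}

\subsection{DNN approximations of compositions}

We next compose these networks. A composition $h_n\circ\dots\circ h_1$ is said
to be \emph{defined on $X$} if for every $i\in[n]$ the set
$(h_{i-1}\circ\dots\circ h_1)(X)$, which is $X$ for $i=1$, lies in the domain
of $h_i$. The linear maps in the following statement are needed only for
Theorem~\ref{thm:2}.

\begin{prop}\label{prop:chain}
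Let $\kappa,N\in\N$, $n\in[N]$, and $L_1,\dots,L_n\in[1,\infty)$ satisfy
$L_1\cdots L_n\le N$. Let $F=h_n\circ\dots\circ h_1$ be defined on a set $X$,
where each $h_i$ is a $(\kappa,N)$-gate or an $L_i$-Lipschitz linear map between
spaces of dimension at most $N$. Then for every $\varepsilon\in(0,1]$ there
exists $\Phi\in\bfN$, with the same input and output dimensions as $F$, such that
\begin{equation}\label{eq:bound}
  \cP(\Phi)\le126N^3(4\kappa N^3)^\kappa\varepsilon^{-\kappa}
  \qquad\text{and}\qquad
  \sup_{x\in X}\norm{\cR(\Phi)(x)-F(x)}_1\le\varepsilon.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $M=\lceil2\kappa N^3/\varepsilon\rceil\le4\kappa N^3/\varepsilon$. For each
gate $h_i$ let $\tilde h_i$ be given by Lemma~\ref{lem:gate}, and for each of
the remaining, linear maps let $\tilde h_i=h_i$. Then $\tilde h_i$ is
$L_i$-Lipschitz on the whole space and differs from $h_i$ by at most
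$\varepsilon/N^2$ on the domain of $h_i$. By merging the last affine map of
each network with the first affine map of the next, we realize
$\tilde h_n\circ\dots\circ\tilde h_1$ by a DNN $\Phi$ of width at most $6N$ with
at most $2NM^\kappa$ hidden layers. Hence \eqref{eq:count} gives
$\cP(\Phi)\le3NM^\kappa\cdot6N\cdot7N=126N^3M^\kappa$, which proves the first
inequality.

For $x\in X$ put $x_0=\tilde x_0=x$, $x_i=h_i(x_{i-1})$, and
$\tilde x_i=\tilde h_i(\tilde x_{i-1})$. Since $x_{i-1}$ lies in the domain of
$h_i$, we have
\begin{align*}
  \norm{\tilde x_i-x_i}_1
  &\le\norm{\tilde h_i(\tilde x_{i-1})-\tilde h_i(x_{i-1})}_1
     +\norm{\tilde h_i(x_{i-1})-h_i(x_{i-1})}_1\\
  &\le L_i\norm{\tilde x_{i-1}-x_{i-1}}_1+\varepsilon/N^2.
\end{align*}
By induction,
$\norm{\tilde x_n-x_n}_1\le nL_1\cdots L_n\,\varepsilon/N^2\le\varepsilon$.
\end{proof}

\section{Factorization of specific function classes}\label{sec:classes}

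It remains to write the functions from the introduction in the form required by
Proposition~\ref{prop:chain}. These factorizations are exact and do not involve
networks.

\subsection{Factorizations of parallelizations}

One lemma covers the three classes in Theorem~\ref{thm:1}.

\begin{lemma}\label{lem:factor}
Let $\kappa,N\in\N$ with $\kappa\ge2$, let $\fd\in[N]$, and let
$Q=[a,b]^{\fd}\subseteq[-N,N]^{\fd}$ be a hypercube. Assume that
$g\in\scrP_{\kappa,1}(Q,1)\cup\bfM(Q)$, or that $g\in\bfP(Q)$ and
$Q\subseteq[-1,1]^{\fd}$. Then there is a composition of at most $\fd$
$(\kappa,N)$-gates which is defined on $Q$ and agrees with $g$ there.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Write $g=f_1\square\cdots\square f_n$ with block sizes $d_1,\dots,d_n$. We pass
from $(x_1,\dots,x_n)\in Q$ to its image by replacing the block $x_j$ with
$f_j(x_j)$ for $j=1,\dots,n$ in turn. The dimension never increases, so it
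suffices to perform the $j$-th replacement with at most $d_j$ gates.

If $g\in\scrP_{\kappa,1}(Q,1)$ or $d_j=1$, the replacement is itself a gate.
Otherwise we replace the first two entries of the block by their maximum or
product, respectively, and do so $d_j-1$ times. These steps are gates, because
\[
  m_2\colon[a,b]^2\to[a,b]\qquad\text{and}\qquad p_2\colon[-1,1]^2\to[-1,1]
\]
are $1$-Lipschitz; for $p_2$ this follows from
$u_1u_2-v_1v_2=(u_1-v_1)u_2+v_1(u_2-v_2)$. The displayed ranges show that each
gate is applied within its domain.
\end{proof}

\subsection{Proof of the main results}

In both proofs we put $\kappa=\max\{c,2\}$ and $D=cd^c$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $N=D^2$. By Lemma~\ref{lem:factor}, each $g_i$ is a composition of at most
$D$ $(\kappa,N)$-gates. Since $g_i(Q_i)\subseteq Q_{i+1}$, the function $F$ is a
composition of at most $kD\le N$ such gates, defined on $Q_1$. Apply
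Proposition~\ref{prop:chain} with all $L_i$ equal to $1$. The bound in
\eqref{eq:bound} equals
$126(4\kappa)^\kappa(cd^c)^{6\kappa+6}\varepsilon^{-\kappa}$, which is at most
$Kd^K\varepsilon^{-\kappa}$ for some $K\in\N$ depending only on $c$.
\end{proof}

The additional functions in Theorem~\ref{thm:2} reduce to the previous ones by
rescaling or by copying coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $N=2kD^{k+2}$. We claim that each $g_i$ is a composition, defined on $Q_i$,
of at most $D^2$ $(\kappa,N)$-gates and at most one $D$-Lipschitz linear map
between spaces of dimension at most $D^2$. Write $\fd=\fd_i$ and
$Q_i=[a,b]^{\fd}$.
\begin{itemize}
\item If $g_i\in\bfM(Q_i)\cup\bfP(Q_i)$, apply Lemma~\ref{lem:factor}.
\item If $g_i\in\scrP_{c,p}(Q_i,D)$, then $D^{-1}g_i\in\scrP_{\kappa,1}(Q_i,1)$
  because $\norm{\cdot}_p\le\norm{\cdot}_1$. Apply Lemma~\ref{lem:factor} to
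  $D^{-1}g_i$ and append the map $y\mapsto Dy$.
\item If $g_i$ is the restriction of $\fm_{\fd}$ or $\fp_{\fd}$, start with the
  $\fd$-Lipschitz linear map
  \[
    x\mapsto(x_1;\ x_1,x_2;\ \dots;\ x_1,\dots,x_{\fd}).
  \]
  It sends $Q_i$ into $[a,b]^{\fd(\fd+1)/2}$, which has dimension at most $D^2$.
  On this hypercube apply Lemma~\ref{lem:factor} to
  $m_1\square\cdots\square m_{\fd}$ or $p_1\square\cdots\square p_{\fd}$,
  respectively.
\end{itemize}
This proves the claim. Thus $F$ is a composition of at most $k(D^2+1)\le N$
gates and linear maps, defined on $Q_1$. Assign the constant $1$ to each gate
and $D$ to each linear map. The product of these constants is at most
$D^k\le N$, so Proposition~\ref{prop:chain} applies. Since $N$ is a polynomial
in $d$ determined by $c$ and $k$, and since $\norm{\cdot}_p\le\norm{\cdot}_1$,
the theorem follows from \eqref{eq:bound}.
\end{proof}

We close with a comment on the range of the products, which plays no role in
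the proofs above.

\begin{remark}\label{rem:sharp}
For every $a>1$, both theorems become false if $[-1,1]$ is replaced by
$[-a,a]$. To see this, let $B$ be the set of $1$-Lipschitz functions
$f\colon[0,1]\to[-1,1]$. By Yarotsky~\cite[Theorem~4(a)]{Yarotsky} there is
$\gamma>0$ such that, for every $\delta\in(0,1)$, a ReLU architecture which can
approximate each $f\in B$ uniformly within $\delta$ has at least
$\gamma\delta^{-1/2}$ parameters.

For $f\in B$ and $d\ge2$ consider the function
\[
  F_{d,f}=p_d|_{[-a,a]^d}\circ(f\square a\square\cdots\square a)\colon
  [0,1]^d\to\R,\qquad F_{d,f}(x)=a^{d-1}f(x_1),
\]
where $a$ also denotes the constant function on $[0,1]$. It satisfies the
relaxed hypotheses with $k=2$ and $c=\lceil a\rceil$. Suppose that every
$F_{d,f}$ could be approximated within $1$ using at most $P=Kd^K$ parameters.
Setting $x_2=\dots=x_d=0$ and dividing by $a^{d-1}$, we would approximate every
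$f\in B$ within $a^{1-d}$ by a DNN of width at most $P$ with at most $P$ hidden
layers. After padding with zero weights and with layers
$t=\fr(t)-\fr(-t)$, all these DNNs share one architecture with $O(P^3)$
parameters. Hence $\gamma a^{(d-1)/2}=O(d^{3K})$, which fails as $d\to\infty$.
\end{remark}

\end{document}
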